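\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{indentfirst}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{titlepage}
\begin{center}
{\large\bf Consensus of Vector-Valued Agents on Time-Varying Balanced Digraphs and Compositions of Two Convex Gradients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{abstract}
Agents with states in $\R^d$ follow $\dot x_i=\sum_j a_{ij}(t)(h(x_j)-h(x_i))$, where $h$ is locally Lipschitz. For $d=1$, the natural condition for consensus is that $h$ be strictly increasing. We determine what replaces it in higher dimensions on time-varying balanced digraphs. The map $h$ gives consensus on all such networks that are persistently connected, with mean-square stability uniform in the network and its size, if and only if $h$ is injective and $h=\nabla\phi\circ\nabla\eta$. Here $\phi$ is convex and $C^1$, $\eta$ is strictly convex with quadratic growth, and $\nabla\eta$ stands for any subgradient. If $h$ has no nontrivial invariant closed convex set, the equivalence holds with the stability and growth requirements removed. Injectivity and the factorization also suffice on every fixed strongly connected digraph. Finally, strongly monotone maps whose Jacobians have distinct positive eigenvalues everywhere can fail to give consensus, on a periodic network in $\R^3$ and on a fixed directed cycle in $\R^5$.
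\end{abstract}
\end{titlepage}

\section{Introduction}

A group of agents reaches {\it consensus} when the states of its members approach a common value, and a {\it protocol} is the local rule meant to bring this about. Often an agent transmits a signal $h(x_i)$ in place of its state $x_i$, and reacts to the differences between its neighbors' signals and its own. Liu and Chen \cite{LC} proved that, for real states and strictly increasing $h$, this rule gives consensus on every strongly connected digraph. They regard the restriction to real states as no loss of generality. This is so when $h$ acts on each coordinate separately. When $h$ mixes coordinates, their Lyapunov function $\sum_i\xi_i\int_0^{x_i}h$ exists only if $h$ is a gradient. What, then, should ``strictly increasing'' mean for a map $h:\R^d\to\R^d$?

Later work has extended the scalar theory to discontinuous signals and quantizers \cite{LLC,WYSJ}. For vector states, Thunberg and Hu \cite{TH} treat radial maps under switching topologies, and Sharf and Zelazo \cite{SZ} use cyclic monotonicity to analyze networks on undirected graphs. In these results the conditions on the nonlinearity are sufficient ones. We know of no earlier necessary and sufficient condition on a vector-valued $h$. Two candidates suggest themselves. Strong monotonicity is enough on undirected graphs, and positivity of the eigenvalues of $Dh$ is enough when $h$ is linear. We shall see that on digraphs the two together are not enough.

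The condition that we find is that $h$ be a {\it composition of two gradients of convex functions}. For injective $h$, it gives consensus on fixed strongly connected digraphs and on persistently connected balanced ones (Theorem 1). Our main results are two converses for time-varying balanced digraphs. If $h$ has no nontrivial invariant closed convex set, consensus alone forces the factorization (Theorem 2). For arbitrary locally Lipschitz $h$, it is forced by consensus together with stability independent of the network (Theorem 3). Neither converse assumes that a Lyapunov function of any particular form exists.

Several ideas come from other subjects. For smooth functions, the factorization is Godunov's symmetric form of the conservation law $u_t+h(u)_y=0$, with convex entropy $\eta$ and nonnegative wave speeds \cite{God,FL}. The computation behind Theorem 1 is a network version of the entropy inequality for upwind schemes (see \cite{Bou}). For the converses, we obtain an entropy from the Hahn--Banach theorem, as Feinberg and Lavine \cite{FeL} do in thermodynamics. We also reuse a catalyst many times, as in the cancellation law of Lieb and Yngvason \cite{LY}; see \cite{Fri} for an abstract treatment. To apply these ideas, we steer agents exactly by means of directed weights, and we turn the resulting abstract functionals into strictly convex functions.

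Section II describes the networks. Section III introduces the protocol, prepares the lemmas and proves the three theorems. Section IV contains the examples, and Section V concludes.

\section{Consensus problem on time-varying graphs}

\begin{mydef}(Network)
A network of $n$ agents is a family of bounded, piecewise continuous weights $a_{ij}(t)\ge0$, $t\ge 0$. Agent $i$ receives from agent $j$ when $a_{ij}>0$. Diagonal weights and values at isolated times play no role. For a positive probability vector $\xi$, the network is $\xi$-balanced if
\[
\sum_j\xi_ia_{ij}(t)=\sum_j\xi_ja_{ji}(t)\qquad\text{for all } i,t.
\]
It is balanced if this holds with $\xi_i=1/n$.
\end{mydef}

\begin{mydef}(Persistent Connectivity)
A network is persistently connected if there are $T,\alpha>0$ such that, for every $t$, the pairs $(i,j)$ with $\int_t^{t+T}a_{ij}\ge\alpha$ form a strongly connected digraph.
\end{mydef}

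Conditions of this type are standard for linear protocols \cite{Mor}. A fixed strongly connected digraph is persistently connected, and it is $\xi$-balanced for the normalized left null vector $\xi$ of its Laplacian.

\begin{mydef}(Consensus)
A protocol gives consensus on a network if every solution exists for all $t\ge0$ and its states $x_1(t),\dots,x_n(t)\in\R^d$ converge to a common point.
\end{mydef}

\begin{mylem}\label{split}
A periodic balanced network is a disjoint union of periodic, balanced, persistently connected networks.
\end{mylem}

\begin{proof}
The weights averaged over a period form a balanced digraph. Each weakly connected component of a balanced digraph is strongly connected.
\end{proof}

\section{Consensus Analysis}

\subsection*{{\it A. Vector-valued nonlinear protocols}}

Throughout, $h:\R^d\to\R^d$ is locally Lipschitz, and
\begin{equation}\label{P}
\dot x_i=\sum_{j=1}^n a_{ij}(t)\big(h(x_j)-h(x_i)\big),\qquad i=1,\dots,n.
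\end{equation}
Solutions are unique and depend continuously on the initial state. On a $\xi$-balanced network, $x_\xi=\sum_i\xi_ix_i$ is constant. We write $K_n$ for the complete graph with unit weights. If $h$ gives consensus on $K_2$, then $h$ is injective, because any pair with $h(x_1)=h(x_2)$ is an equilibrium.

\begin{mydef}(Universality and Uniform Stability)
The map $h$ is universal if it gives consensus on every balanced, persistently connected network. It is uniformly stable if for all $c\in\R^d$ and $\varepsilon>0$ there is $\delta>0$ such that
\[
\frac1n\sum_i|x_i(0)-c|^2\le\delta\quad\Longrightarrow\quad\frac1n\sum_i|x_i(t)-c|^2\le\varepsilon
\]
for every $n$, every balanced network and every $t\ge0$ at which the solution exists.
\end{mydef}

\begin{mydef}(Convex Factorization)
A convex factorization of $h$ consists of a strictly convex function $\eta:\R^d\to\R$ and a convex $C^1$ function $\phi$ on $P=\bigcup_x\partial\eta(x)$ such that
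\begin{equation}\label{F}
h(x)=\nabla\phi(p)\qquad\text{for all }x\in\R^d,\ p\in\partial\eta(x).
\end{equation}
It has quadratic growth if $a|x|^2-b\le\eta(x)\le b(1+|x|^2)$ for some $a,b>0$.
\end{mydef}

The set $P$ is open and convex by Lemma \ref{cvx} below. For differentiable $\eta$, condition (\ref{F}) reads $h=\nabla\phi\circ\nabla\eta$.

\begin{mydef}(Irreducibility)
A nonempty closed convex set $C$ is invariant if, for all $x,y\in C$, the vector $h(y)-h(x)$ belongs to the closed tangent cone of $C$ at $x$. The map $h$ is irreducible if the only invariant sets are the single points and $\R^d$.
\end{mydef}

If solutions on $K_2$ that start in a closed convex set $C$ remain there, then $C$ is invariant, as one sees by differentiating at $t=0$.

\subsection*{{\it B. Convex analysis, entropies and steering}}

\begin{mylem}\label{cvx}(See \cite[\S\S24--26]{Roc})

1. Let $\eta:\R^d\to\R$ be strictly convex, with conjugate $\eta^*$. Then $P=\bigcup_x\partial\eta(x)$ is open and convex, $\eta^*$ is $C^1$ on $P$, and $p\in\partial\eta(x)$ if and only if $p\in P$ and $x=\nabla\eta^*(p)$. The graph of $\partial\eta$ over a compact set is compact.

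2. Suppose that $F:P\to\R^d$ satisfies $\sum_iF(p_i)\cdot(p_{i-1}-p_i)\le0$ for every finite, cyclically indexed family in $P$. Then there is a convex $\phi$ with $F(p)\in\partial\phi(p)$ for all $p\in P$.
\end{mylem}

We treat networks of all sizes at once. Let $G$ be the vector space over $\Q$ with one basis element $[x]$ for each $x\in\R^d$. Let $G_+$ consist of the elements with nonnegative coefficients, and put
\[
G_0=\Big\{\sum_k m_k[x_k]\in G:\ \sum_km_k=0,\ \sum_km_kx_k=0\Big\}.
\]
Every function $f:\R^d\to\R$ extends to a $\Q$-linear map on $G$, again written $f$. Affine functions and additive functions vanish on $G_0$.

A {\it configuration} is a sum $[x_1]+\dots+[x_n]$. We write $\mu\to\nu$ if a solution of (\ref{P}) on some balanced network leads from the configuration $\mu$ to the configuration $\nu$ in finite time. Networks can be relabeled, paused, concatenated and placed side by side. Hence $\to$ is reflexive and transitive, and two such relations can be added. It follows that
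\[
\cC=\{r(\nu-\mu):\ \mu\to\nu,\ r\in\Q,\ r\ge0\}
\]
is closed under addition. Also $\cC\subset G_0$. An {\it entropy} is a function $\eta:\R^d\to\R$ that is nonpositive on $\cC$. Equivalently, $\sum_i\eta(x_i(t))$ is nonincreasing on every balanced network. No regularity is assumed.

We use the Hahn--Banach theorem in the following form, which has the usual proof. A real-valued function $S$ on a vector space over $\Q$ that is subadditive and homogeneous for nonnegative rationals dominates some real-valued $\Q$-linear map.

\begin{mylem}\label{sand}
Let $f,g:\R^d\to\R$. There is an entropy $\eta$ with $f\le\eta\le g$ if and only if $f(\nu)\le g(\mu)$ whenever $\mu\to\nu$.
\end{mylem}

\begin{proof}
Necessity is clear. For sufficiency we first show that
\begin{equation}\label{cancel}
\rho,\sigma\in G_+,\quad \sigma-\rho\in\cC\quad\Longrightarrow\quad f(\sigma)\le g(\rho).
\end{equation}
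After clearing denominators, $\rho$ and $\sigma$ are configurations and $\sigma-\rho=\nu-\mu$ with $\mu\to\nu$. Then $\rho+\mu\to\rho+\nu=\sigma+\mu$. Since $\mu$ is restored, it can be used again, and so $N\rho+\mu\to N\sigma+\mu$ for every $N$. Thus $Nf(\sigma)+f(\mu)\le Ng(\rho)+g(\mu)$. Letting $N\to\infty$ gives (\ref{cancel}).

For $w\in G$ define
\[
S(w)=\inf\{g(\rho)-f(\sigma):\ \rho,\sigma\in G_+,\ w+\sigma-\rho\in\cC\}.
\]
The positive and negative parts of $w$ form an admissible pair, and admissible pairs can be added. By (\ref{cancel}), any admissible values for $w$ and for $-w$ have a nonnegative sum. Hence $S$ is finite, subadditive and homogeneous. Take a linear $\eta\le S$. We have $S\le0$ on $\cC$, $S([x])\le g(x)$ and $S(-[x])\le-f(x)$, so $\eta$ is as required.
\end{proof}

\begin{mylem}\label{reg}
Suppose that $h$ gives consensus on $K_2$.

1. If $\eta$ is a locally bounded entropy, then its lower semicontinuous envelope $\eta_*(x)=\lim_{r\downarrow0}\inf_{|y-x|<r}\eta(y)$ is a convex entropy.

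2. Every strictly convex entropy $\eta$ belongs to a convex factorization of $h$.
\end{mylem}

\begin{proof}
1. Let a solution lead from $(x_i)$ to $(y_i)$. Choose $x_i^k\to x_i$ with $\eta(x_i^k)\to\eta_*(x_i)$. For large $k$ the same network leads from $(x_i^k)$ to some $(y_i^k)$, and $y_i^k\to y_i$. Therefore
\[
\sum_i\eta_*(y_i)\le\liminf_k\sum_i\eta(y_i^k)\le\sum_i\eta_*(x_i),
\]
so $\eta_*$ is an entropy. On $K_2$ both agents converge to their midpoint. Lower semicontinuity then gives $2\eta_*(\frac{x+y}2)\le\eta_*(x)+\eta_*(y)$. A locally bounded midpoint convex function is convex.

2. Take points $x_1,\dots,x_n$ and $p_i\in\partial\eta(x_i)$. Run the directed cycle $\dot x_i=h(x_{i+1})-h(x_i)$ from these points. Then
\[
\sum_ip_i\cdot(x_i(t)-x_i)\le\sum_i\big(\eta(x_i(t))-\eta(x_i)\big)\le0.
\]
Dividing by $t$, letting $t\downarrow0$ and shifting the index gives $\sum_ih(x_i)\cdot(p_{i-1}-p_i)\le0$. By Lemma \ref{cvx}, the continuous map $F=h\circ\nabla\eta^*$ satisfies $F(p)\in\partial\phi(p)$ on $P$ for a convex $\phi$. The inequalities
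\[
F(p)\cdot e\le\phi(p+e)-\phi(p)\le F(p+e)\cdot e
\]
show that $\phi$ is $C^1$ with gradient $F$. This is (\ref{F}).
\end{proof}

A {\it parallelogram} in a set $B$ is an element $[x+e]-[x]-[y+e]+[y]$ of $G_0$ whose four points lie in $B$. Its negative is again a parallelogram in $B$.

\begin{mylem}\label{steer}
Suppose that $h$ is injective.

1. For each $x\in\R^d$ there is $n$ with the following property. For every dense set $Z\subset\R^d$, there are a configuration $\mu$ of $n$ points of $Z$ and a configuration $\nu$ with $\mu\to[x]+\nu$.

2. For each closed ball $B$ there is a relation $\mu\to\nu$, realized by a nonconstant solution, such that $u_B=\nu-\mu$ satisfies $u_B+w\in\cC$ for every parallelogram $w$ in $B$.
\end{mylem}

\begin{proof}
Call a tuple $X=(x_1,\dots,x_n)$ spanning if the points $h(x_i)$ affinely span $\R^d$. By invariance of domain, $h(\R^d)$ is open. So any tuple becomes spanning when $d+1$ suitable points are appended.

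Let $X$ be spanning, and let $X(t)$, $|t|\le\tau$, be the solution on $K_n$ with $X(0)=X$. It is nonconstant, and it remains spanning if $\tau$ is small. Put $X^\pm=X(\pm\tau)$. We claim:
\begin{quote}
($*$) If the tuples $Y^-,Y,Y^+$ are close enough to $X^-,X,X^+$, and their entries have the same sum, then $Y^-\to Y\to Y^+$.
\end{quote}
Indeed, let $y(t)$ pass through $Y^-,Y,Y^+$ at times $-\tau,0,\tau$, with $y(t)-X(t)$ affine on $[-\tau,0]$ and on $[0,\tau]$. Put $z_i=h(y_i)$, let $\bar z$ be the mean of the $z_i$, and set
\[
\Sigma=\sum_j(z_j-\bar z)(z_j-\bar z)^T,\qquad r_i=\dot y_i-\sum_j(z_j-z_i).
\]
Then $\sum_ir_i=0$, the $r_i$ are uniformly small, and $\Sigma^{-1}$ is bounded. Hence the weights
\[
a_{ij}=1+r_i^T\Sigma^{-1}(z_j-\bar z)
\]
are positive. All their row and column sums equal $n$, so they are balanced. Finally, $\sum_ja_{ij}(z_j-z_i)=\sum_j(z_j-z_i)+r_i=\dot y_i$. This proves ($*$).

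1. Take a spanning $X$ with first entry $x$. Choose $Y^-\in Z^n$ close to $X^-$. Obtain $Y$ and $Y^+$ by shifting the second entries of $X$ and $X^+$ so that the sums agree, and apply ($*$).

2. For $(x_0,y_0)\in B\times B$, take a spanning tuple $X=(x_0,y_0,\dots)$ with at least three entries. Let $u_X=X^+-X^-\in\cC$, where tuples are read as configurations. For $(x,y)$ near $(x_0,y_0)$ and small $e$, form
\[
Y=(x+e,y,\dots),\qquad Y'=(x,y+e,\dots),
\]
shifting the third entry of both so that their sums equal that of $X$. By ($*$), $X^-\to Y$ and $Y'\to X^+$. Adding these gives $u_X+w\in\cC$ for $w=[x+e]-[x]-[y+e]+[y]$.

Cover $B\times B$ by finitely many such neighborhoods, and let $u'$ be the sum of the corresponding $u_X$. Then there is $\delta>0$ such that $u'+w\in\cC$ whenever $x,y\in B$ and $|e|<\delta$. Fix $N>\operatorname{diam}(B)/\delta$. Every parallelogram in $B$ is a telescoping sum of $N$ parallelograms in $B$ with increment $e/N$. So $u_B=Nu'$ has the required property.
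\end{proof}

\subsection*{{\it C. Main results}}

\begin{mythm}\label{suff}
Suppose that $h$ is injective and has a convex factorization. Then $h$ gives consensus, with limit $x_\xi$, on every $\xi$-balanced, persistently connected network. In particular, $h$ is universal and gives consensus on every fixed strongly connected digraph.
\end{mythm}

\begin{proof}[Proof of Theorem \ref{suff}]
For $p,p'\in P$ let
\[
\mathcal D(p,p')=\phi(p)-\phi(p')-\nabla\phi(p')\cdot(p-p')\ge0.
\]
If $\mathcal D(p,p')=0$, then $p$ minimizes $\mathcal D(\cdot,p')$, and so $\nabla\phi(p)=\nabla\phi(p')$.

The function $V(t)=\sum_i\xi_i\eta(x_i(t))$ is locally Lipschitz. At almost every $t$ we have $\dot V=\sum_i\xi_ip_i\cdot\dot x_i$ for any choice of $p_i\in\partial\eta(x_i)$. With $q_i=p_i\cdot h(x_i)-\phi(p_i)$, equation (\ref{F}) gives
\[
p_i\cdot\big(h(x_j)-h(x_i)\big)=q_j-q_i-\mathcal D(p_i,p_j).
\]
The terms $q_j-q_i$ cancel in the sum because the network is $\xi$-balanced. Thus
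\begin{equation}\label{diss}
\dot V=-\sum_{i,j}\xi_ia_{ij}\mathcal D(p_i,p_j)\le0.
\end{equation}
For $c\in\R^d$ choose $p_c\in\partial\eta(c)$ and put $\eta_c(x)=\eta(x)-\eta(c)-p_c\cdot(x-c)$. This convex function is nonnegative and vanishes only at $c$, so it tends to infinity with $|x|$. The sum $\sum_i\xi_i\eta_c(x_i)$ differs from $V$ by a constant. Hence the solution is bounded and global, and $V$ converges.

Since $h$ is injective, $\mathcal D(p_i,p_j)>0$ when $x_i\ne x_j$. By compactness (Lemma \ref{cvx}), for each $\varepsilon>0$ there is $M$ such that $|x_i-x_j|\le\varepsilon+M\mathcal D(p_i,p_j)$ along the solution. The weights are bounded, so (\ref{diss}) yields
\[
\int_t^{t+T}a_{ij}(s)|x_i(s)-x_j(s)|\,ds\to0\qquad(t\to\infty).
\]
By (\ref{P}) and the Lipschitz bound for $h$, also $\int_t^{t+T}|\dot x_i|\to0$ for each $i$. Therefore $|x_i(t)-x_j(t)|\int_t^{t+T}a_{ij}\to0$. Persistent connectivity now gives $\max_{i,j}|x_i(t)-x_j(t)|\to0$, and conservation of $x_\xi$ identifies the limit.
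\end{proof}

\begin{mythm}\label{irr}
Suppose that $h$ is irreducible and gives consensus on every $K_n$. Then exactly one of the following holds:

(i) $h$ has a convex factorization;

(ii) on some periodic, balanced, persistently connected network, (\ref{P}) has a nonconstant periodic solution.

Consequently, an irreducible map is universal if and only if it is injective and has a convex factorization.
\end{mythm}

\begin{proof}[Proof of Theorem \ref{irr}]
The map $h$ is injective, so (i) excludes (ii) by Theorem \ref{suff}. We assume that (ii) fails and prove (i); the last assertion then follows. Let $B$ be the closed unit ball, and let $u=u_B$ be given by Lemma \ref{steer}.

{\it Step 1: every point can be reached from $B$.}
Let $U$ be the set of $x$ such that $\mu\to[x]+\nu$ for some configurations $\mu,\nu$ with $\mu$ supported in $B$. Then $B\subset U$. Finitely many points of $U$ can be produced side by side and then connected in any way. Hence solutions on balanced networks that start in $U$ remain in $U$. By continuous dependence the same holds for $\overline U$. Consensus on $K_2$ shows that $\overline U$ contains the midpoints of its pairs. So $\overline U$ is convex and invariant, and irreducibility gives $\overline U=\R^d$. Part 1 of Lemma \ref{steer}, with $Z=U$, now gives $U=\R^d$.

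{\it Step 2: for every $w\in G_0$ there is a rational $r$ with $ru+w\in\cC$.}
Let $G_B$ be the span of the $[x]$ with $x\in B$. Given $x\in\R^d$ and an integer $N>|x|$, the complete graph carries $[x]+N[0]$ into $B$ in finite time. Hence $-[x]\in\cC+G_B$. By Step 1, $[x]+\nu\in\cC+G_B$ for some configuration $\nu$. Since $-\nu\in\cC+G_B$, also $[x]\in\cC+G_B$. Thus $G=\cC+G_B$. As $\cC\subset G_0$, it remains to treat $w\in G_0\cap G_B$.

By part 2 of Lemma \ref{steer}, it suffices to show that such a $w$ lies in the span of the parallelograms in $B$. Let $\theta(x)$ be the class of $[x]-[0]$ modulo this span. Then $\theta(x+y)=\theta(x)+\theta(y)$ whenever $x,y,x+y\in B$. We may assume that $w=\sum_km_k[x_k]$ has integer coefficients. For an integer $N>\sum_k|m_k|$, its class is
\[
\sum_km_k\theta(x_k)=N\sum_km_k\theta(x_k/N)=N\theta\Big(\sum_km_kx_k/N\Big)=0.
\]

{\it Step 3: $-u\notin\cC$.}
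Write $u=\nu-\mu$ as in Lemma \ref{steer}. If $-u\in\cC$, then $m(\mu-\nu)=k(\nu'-\mu')$ for integers $m\ge1$, $k\ge0$ and some $\mu'\to\nu'$. Thus a nonconstant solution leads from $m\mu+k\mu'$ to the same configuration. Its final state is a permutation of its initial state. Repeating it with relabeled agents gives a nonconstant periodic solution on a periodic balanced network. By Lemma \ref{split}, this implies (ii), contrary to our assumption.

{\it Step 4: there is an entropy with $\eta(u)<0$.}
For $w\in G_0$ put $S(w)=\inf\{r\in\Q:\ ru+w\in\cC\}$. The set is nonempty by Step 2. If $ru+w\in\cC$ and $r'u-w\in\cC$, then $r+r'\ge0$ by Step 3. So $S$ is finite, subadditive and homogeneous. Moreover $S\le0$ on $\cC$ and $S(u)\le-1$. Take a linear $\eta\le S$ and extend it $\Q$-linearly to $G$. It is an entropy with $\eta(u)\le-1$.

{\it Step 5: $\eta$ can be made locally bounded.}
For a parallelogram $w$ in a closed ball $B'$, Lemma \ref{steer} gives $|\eta(w)|\le-\eta(u_{B'})$. Hence
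\begin{equation}\label{defect}
\eta(x+y)-\eta(x)-\eta(y)\quad\text{is bounded on bounded sets.}
\end{equation}
Let $\{x\}\in[0,1)^d$ be the coordinatewise fractional part of $x$, and put $g(x)=\eta(\{x\})$. The vector $\{x\}+\{y\}-\{x+y\}$ lies in the finite set $\{0,1\}^d$. So (\ref{defect}) shows that $g(x+y)-g(x)-g(y)$ is bounded on all of $\R^d\times\R^d$. By Hyers' theorem \cite{Hy}, $A(x)=\lim_k2^{-k}g(2^kx)$ exists, $A$ is additive, and $g-A$ is bounded.

Replace $\eta$ by $\eta-A$. This changes neither (\ref{defect}) nor the values on $G_0$. Now $\eta$ is bounded on $[0,1)^d$, and by (\ref{defect}) it is bounded on each integer translate of this cube.

{\it Step 6: $\eta_*$ is strictly convex.}
By Lemma \ref{reg}, $\eta_*$ is a convex entropy. Suppose it is affine. Subtracting it from $\eta$, we may assume $\eta_*=0$. Then $\eta\ge0$, and $Z=\{\eta<\varepsilon\}$ is dense for every $\varepsilon>0$. Part 1 of Lemma \ref{steer} gives $\eta(x)\le n\varepsilon$, with $n$ independent of $\varepsilon$. So $\eta=0$, contradicting $\eta(u)<0$.

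Thus $\eta_*$ is not affine. Suppose it is affine on a nondegenerate segment, and let $p$ be a subgradient at the midpoint. The set $C$ of minimizers of the entropy $\eta_*(x)-p\cdot x$ is closed and convex, contains the segment, and is not $\R^d$. Solutions that start in $C$ remain there, since their total entropy is already minimal. This contradicts irreducibility.

Hence $\eta_*$ is strictly convex, and part 2 of Lemma \ref{reg} gives (i).
\end{proof}

The second converse needs no assumption on invariant sets.

\begin{mythm}\label{unif}
For a locally Lipschitz map $h:\R^d\to\R^d$, the following are equivalent:

(i) $h$ is universal and uniformly stable;

(ii) $h$ gives consensus on $K_2$ and is uniformly stable;

(iii) $h$ is injective and has a convex factorization with quadratic growth.
\end{mythm}

\begin{proof}[Proof of Theorem \ref{unif}]
Clearly (i) implies (ii).

Assume (iii). Theorem \ref{suff} gives universality. The function $\eta_c$ from its proof is continuous, vanishes only at $c$, and is comparable to $|x-c|^2$ at infinity. So for every $\kappa>0$ there is $M_\kappa$ with
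\[
|x-c|^2\le\kappa+M_\kappa\eta_c(x),\qquad \eta_c(x)\le\kappa+M_\kappa|x-c|^2 .
\]
By (\ref{diss}), the mean of the $\eta_c(x_i)$ is nonincreasing on every balanced network. If the initial mean-square distance from $c$ is at most $\delta$, it therefore never exceeds $\kappa+M_\kappa(\kappa'+M_{\kappa'}\delta)$. Choosing $\kappa$, then $\kappa'$, then $\delta$ small proves (i).

Assume (ii). Then $h$ is injective. Fix $c$ and $\varepsilon$, take $\delta$ from uniform stability, and put $f(x)=|x-c|^2$. Let $\mu\to\nu$ involve $n\ge1$ agents. Add $\lfloor f(\mu)/\delta\rfloor$ isolated agents at $c$. The initial mean of $f$ is then at most $\delta$, so
\[
f(\nu)\le\varepsilon\big(n+f(\mu)/\delta\big).
\]
Apply Lemma \ref{sand} with $g=\varepsilon+(\varepsilon/\delta)f$, and then Lemma \ref{reg}. We obtain a convex entropy $\eta^{c,\varepsilon}$ with
\begin{equation}\label{bounds}
|x-c|^2\le\eta^{c,\varepsilon}(x)\le\varepsilon+(\varepsilon/\delta)|x-c|^2.
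\end{equation}

For each $\varepsilon=1/k$, the open sets $\{\eta^{c,\varepsilon}<2\varepsilon\}$, $c\in\R^d$, cover $\R^d$. Select a countable subcover for each $k$. Let $\eta$ be the sum of all the selected functions, with positive coefficients so small that $\eta(x)\le1+|x|^2$. Then $\eta$ is a convex entropy with quadratic growth.

Given $x\ne y$, choose $\varepsilon=1/k<|x-y|^2/8$ and a selected function with $\eta^{c,\varepsilon}(\frac{x+y}2)<2\varepsilon$. By (\ref{bounds}),
\[
\tfrac12\big(\eta^{c,\varepsilon}(x)+\eta^{c,\varepsilon}(y)\big)\ge\tfrac14|x-y|^2>\eta^{c,\varepsilon}\big(\tfrac{x+y}2\big).
\]
So $\eta$ is strictly convex, and Lemma \ref{reg} gives (iii).
\end{proof}

\begin{myrem}
For $d=1$, condition (iii) says exactly that $h$ is strictly increasing: one can take $\eta(x)=x^2/2$ and $\phi(p)=\int_0^ph$. The Lyapunov function of \cite{LC} corresponds to the factorization in the other order, $\eta(x)=\int_0^xh$ and $\phi(p)=p^2/2$.
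\end{myrem}

\begin{myrem}
Lemmas \ref{sand} and \ref{reg} also identify the worst overshoot of a universal map. The bound $\sum_i|x_i(t)-c|^2\le M\sum_i|x_i(0)-c|^2$ holds for all solutions on all balanced networks if and only if some convex entropy lies between $|x-c|^2$ and $M|x-c|^2$.
\end{myrem}

\section{Examples}

To rule out a factorization we use two compatibility conditions. For smooth entropies they are familiar from conservation laws \cite{FL,JK}. We include a proof because our $\eta$ need not be smooth.

\begin{myprop}\label{compat}
Let $h$ be smooth and have a convex factorization. Let $H$ be the distributional Hessian of $\eta$.

1. The matrix $H\,Dh$ is symmetric.

2. Let $d=3$. Suppose that on an open set $Dh$ has eigenvalues $\lambda_1<\lambda_2<\lambda_3$, with smooth right eigenvectors $r_i$ and dual basis $\ell_i$. Put $c_i=\ell_i(D^2h(r_j,r_k))$, where $\{i,j,k\}=\{1,2,3\}$. Then on this set the nonnegative measures $w_i=H(r_i,r_i)$ satisfy
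\begin{equation}\label{three}
(\lambda_3-\lambda_2)c_1w_1+(\lambda_1-\lambda_3)c_2w_2+(\lambda_2-\lambda_1)c_3w_3=0.
\end{equation}
\end{myprop}

\begin{proof}
1. Put $q(x)=\sup_{p\in P}(p\cdot h(x)-\phi(p))$. The supremum is attained at every $p\in\partial\eta(x)$, so $q(y)-q(x)\ge p\cdot(h(y)-h(x))$ for such $p$. Hence $q$ is locally Lipschitz and $\nabla q=Dh^T\nabla\eta$ almost everywhere. Differentiate in the sense of distributions, and use the symmetry of the Hessians of $q$ and of the components of $h$.

2. Part 1 gives $H(r_i,r_j)=0$ for $i\ne j$. Differentiating $Dh\,r_i=\lambda_ir_i$ along $r_k$ and applying $\ell_j$ gives $\ell_j(\partial_{r_k}r_i)=c_j/(\lambda_i-\lambda_j)$. Differentiating $H(r_i,r_j)=0$ along $r_k$ therefore gives
\[
(\lambda_i-\lambda_j)\,D^3\eta(r_1,r_2,r_3)=c_iw_i-c_jw_j.
\]
Multiply by $\lambda_k$ and sum over the cyclic permutations of $(1,2,3)$.
\end{proof}

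{\bf Example 1:}\quad A matrix $R\Lambda R^{-1}$, with $\Lambda$ diagonal and positive, is the product of the positive definite matrices $R\Lambda R^T$ and $(RR^T)^{-1}$. So it is universal and uniformly stable. The same holds for $h(x)=\tanh(Qx)$, where $Q$ is symmetric positive definite and $\tanh$ acts on each coordinate. Here $\eta(x)=x^TQx/2$ and $\phi(p)=\sum_k\log\cosh p^k$.

The Jordan block $h(x^1,x^2)=(x^1,x^1+x^2)$ is also universal. Indeed, the first coordinates reach consensus exponentially \cite{Mor}, and the second follow the same linear protocol with an exponentially decaying input of zero sum. But part 1 of Proposition \ref{compat} would force $H_{22}=0$, so there is no convex factorization. Thus irreducibility cannot be omitted from Theorem \ref{irr}, nor uniform stability from Theorem \ref{unif}.

\medskip
{\bf Example 2:}\quad In $\R^3$ let $\Lambda=\operatorname{diag}(1,2,3)$, $\one=(1,1,1)^T$, $s=\one\cdot x$ and
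\[
h_\pm(x)=\Lambda x+\varepsilon(1-\cos s)\,v_\pm,\qquad v_\pm=(1,\pm1,1)^T,\quad 0<\varepsilon<\tfrac16 .
\]
The Jacobian $\Lambda+\varepsilon\sin s\;v_\pm\one^T$ differs from $\Lambda$ by less than $1/2$ in norm. By Gershgorin's theorem it has three distinct positive eigenvalues, so every linearization of $h_\pm$ is universal. Both maps are strongly monotone:
\[
(h_\pm(x)-h_\pm(y))\cdot(x-y)\ge|x-y|^2/2.
\]
Hence $\sum_i|x_i-x_\xi|^2$ decays exponentially on every connected undirected graph, in particular on $K_n$.

{\it Both maps are irreducible.} Write $h=h_\pm$ and $v=v_\pm$, and let $C$ be invariant.

Case 1. $C$ has dimension 1 or 2. Its direction space $E$ is preserved by $Dh$ at relative interior points. If $s$ is constant on $C$, then $E\perp\one$ and $\Lambda E\subset E$. This is impossible, because the invariant subspaces of $\Lambda$ are spanned by coordinate vectors. Otherwise $\sin s$ varies on $C$, so $E$ is preserved by both $\Lambda$ and $v\one^T$. Then $E$ is a coordinate subspace containing $v$, which is again impossible.

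Case 2. $C$ has dimension 3 and $C\ne\R^3$. At almost every $x\in\partial C$ the outer unit normal $N(x)$ is unique. By invariance, $y\mapsto N(x)\cdot h(y)$ attains its maximum over $C$ at $x$. So $N(x)$ is a left eigenvector of $Dh(x)$. The unit left eigenvectors are $\pm n_k(s)$, $k=1,2,3$, with $n_k$ analytic in $s$ and $n_k(0)=e_k$.

By Alexandrov's theorem, $N$ has a symmetric differential on the tangent plane at almost every point. At almost every point of the set $\{N=\pm n_k(s)\}$, this differential equals $\pm n_k'(s)\,ds$. Its symmetry means that $\det(n_k,n_k',\one)=0$. At $s=0$, the $j$th entry of $n_k'$ is $\varepsilon v^k/(k-j)$ for $j\ne k$. These two entries differ, so the determinant is nonzero at $s=0$. By analyticity it has only countably many zeros.

Hence some plane $s=\text{const}$ meets $\partial C$ in positive area, and $N$ is parallel to $\one$ at some point. But $\one^TDh$ equals $(1,2,3)$ plus a multiple of $\one^T$, so $\one$ is never a left eigenvector. This proves irreducibility.

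The map $h_+$ is the gradient of the strongly convex function $x^T\Lambda x/2+\varepsilon(s-\sin s)$, so it is universal. For $h_-$, the three coefficients in (\ref{three}) at the origin are $\varepsilon,2\varepsilon,\varepsilon$. A factorization would therefore have $w_1=w_2=w_3=0$, and hence $H=0$, near the origin. This contradicts strict convexity. By Theorem \ref{irr}, $h_-$ has a nonconstant periodic solution on some periodic, balanced, persistently connected network, however small $\varepsilon$ is.

\medskip
{\bf Example 3:}\quad In $\R^5$ such a failure occurs without switching. Let $X(\alpha,\beta)$ have coordinates
\[
\cos\alpha,\quad \sin(2\alpha+\beta),\quad \sin(\alpha+\beta),\quad \sin(\alpha+2\beta),\quad \cos\beta .
\]
Write them as $X^m=f_m(s_m)$, where $f_m$ is $\cos$ or $\sin$ and $s_m$ is the displayed argument. We have $\sin\alpha=2X^3X^5-X^4$ and $\sin\beta=2X^1X^3-X^2$. So there are polynomials $P_m$ with $f_m'(s_m)=P_m(X)$.

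Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]^5$. For $n\ge4$ put $(\lambda_m)=(1,3,4,5,7)$, $(k_m)=(1,3,2,3,1)$, $\tau_m=\pi k_m/n$ and
\[
h^m(x)=\lambda_m\tau_m\big(x^m\cot\tau_m+\chi(x)P_m(x)\big).
\]
Then $Dh=\operatorname{diag}(\lambda_m)+O(1/n)$ uniformly on $\R^5$. For large $n$, the map $h$ is thus strongly monotone and $Dh$ has distinct positive eigenvalues everywhere. Also
\[
h^m(X)=\frac{\lambda_m\tau_m}{\sin\tau_m}f_m(s_m+\tau_m).
\]
For $j\in\mathbb Z/n\mathbb Z$ set $x_j(t)=X(2\pi(j-t)/n,\,2\pi(j-7t)/n)$. Then $s_m=2\tau_m(j-\lambda_mt)$, and
\[
h^m(x_{j-1})-h^m(x_j)=-2\lambda_m\tau_mf_m'(s_m)=\dot x_j^m .
\]
This is a nonconstant solution of period $n$ on the fixed directed $n$-cycle.

\section{Conclusions}

For locally Lipschitz protocols on time-varying balanced digraphs, the vector counterpart of a strictly increasing function is an injective composition of two convex gradients. With quadratic growth, this condition characterizes the universal maps that are uniformly stable. Without any growth condition, it characterizes the universal maps among the irreducible ones. For fixed strongly connected digraphs we have shown that the condition is sufficient, and that strong monotonicity together with positive Jacobian eigenvalues is not. Both converses use time-varying weights, and we do not claim that the factorization is necessary when only fixed digraphs are allowed.

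\begin{thebibliography}{99}
\bibitem{LC} X. Liu and T. Chen, Consensus problems in networks of agents under nonlinear protocols with directed interaction topology, arXiv:0804.3628.
\bibitem{LLC} B. Liu, W. Lu and T. Chen, Consensus in continuous-time multi-agent systems under discontinuous nonlinear protocols, arXiv:1311.5956.
\bibitem{WYSJ} J. Wei, X. Yi, H. Sandberg and K. H. Johansson, Nonlinear consensus protocols with applications to quantized systems, arXiv:1604.03592.
\bibitem{TH} J. Thunberg and X. Hu, Convergence tools for consensus in multi-agent systems with switching topologies, arXiv:1311.5220.
\bibitem{SZ} M. Sharf and D. Zelazo, Analysis and synthesis of MIMO multi-agent systems using network optimization, {\it IEEE Trans. Automat. Control} 64 (2019).
\bibitem{God} S. K. Godunov, An interesting class of quasilinear systems, {\it Dokl. Akad. Nauk SSSR} 139 (1961).
\bibitem{FL} K. O. Friedrichs and P. D. Lax, Systems of conservation equations with a convex extension, {\it Proc. Nat. Acad. Sci. USA} 68 (1971).
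\bibitem{Bou} F. Bouchut, Entropy satisfying flux vector splittings and kinetic BGK models, {\it Numer. Math.} 94 (2003).
\bibitem{FeL} M. Feinberg and R. Lavine, Thermodynamics based on the Hahn--Banach theorem: the Clausius inequality, {\it Arch. Rational Mech. Anal.} 82 (1983).
\bibitem{LY} E. H. Lieb and J. Yngvason, The physics and mathematics of the second law of thermodynamics, {\it Phys. Rep.} 310 (1999).
\bibitem{Fri} T. Fritz, Resource convertibility and ordered commutative monoids, {\it Math. Structures Comput. Sci.} 27 (2017).
\bibitem{Mor} L. Moreau, Stability of continuous-time distributed consensus algorithms, {\it Proc. 43rd IEEE Conference on Decision and Control}, 2004.
\bibitem{Roc} R. T. Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.
\bibitem{Hy} D. H. Hyers, On the stability of the linear functional equation, {\it Proc. Nat. Acad. Sci. USA} 27 (1941).
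\bibitem{JK} H. K. Jenssen and I. A. Kogan, Extensions for systems of conservation laws, {\it Comm. Partial Differential Equations} 37 (2012).
\end{thebibliography}

\end{document}
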